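# Local differential privacy under measurement error: how the difficulties of two inverse problems combine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local differential privacy acts on density estimation like an inverse problem of difficulty 1/2. We ask what happens when the data holders already observe their values with error and only the true values need protection. We work on the circle, with Besov ellipsoids ($s>1/p$), $\mathbb L^r$-risk and privacy level $\alpha\le1$. Suppose that the known error law has Fourier coefficients of exact order $|l|^{-\rho}$, and that the largest mass it gives to an arc of length $\delta$ is of order $\delta^d$. For fixed $\alpha$, the minimax rate is, up to logarithmic factors, that of an inverse problem of difficulty $\rho+(1-d)/2$. In particular, singular values do not determine the private rate. For fixed $\alpha$ and $p\ge r$, the non-private rate is retained if and only if the error has a bounded density. We also find the rate as $\alpha\to0$, up to logarithmic factors, when $d=1$ or under an $\mathbb L^1$-smoothness condition. Effective sample sizes $n\alpha$ and $n\alpha^{1/\rho}$ then appear beside the usual $n\alpha^2$. For Gamma and Laplace errors and $p\ge r$, the bounds match up to constants.

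## 1. Introduction

**Problem statement.** Butucea, Dubois, Kroll and Saumard [BDKS] found that the locally private rates over Besov ellipsoids, elbow included, are those of an inverse problem of difficulty $1/2$. Many sensitive quantities are measured with error, and so pose an inverse problem of some difficulty $\rho$ before any anonymisation. This error already hides part of the true value. One might expect the two difficulties to add up to $\rho+1/2$, or the larger one to absorb the smaller. In general neither happens.

**Privacy for a latent variable.** Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb T=\mathbb R/\mathbb Z$. Holder $i$ sees only
$$Y_i=X_i+\varepsilon_i ,$$
where the $\varepsilon_i$ are i.i.d. with known law $G$ and independent of the $X_i$. The holder releases $Z_i\sim Q_i(\cdot\mid Y_i,Z_1,\dots,Z_{i-1})$, with values in a standard Borel space.

**Definition 1.1.** Put $\bar Q_i(A\mid x,z)=\int Q_i(A\mid x+t,z)\,G(dt)$. The kernels $(Q_i)$ provide *latent $\alpha$-privacy* if
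$$\bar Q_i(A\mid x,z)\le e^\alpha\,\bar Q_i(A\mid x',z)\qquad\text{for all } i,A,x,x'\text{ and all histories } z .$$

This is ordinary local privacy for the channel from $X_i$ to $Z_i$. The new constraint is that this channel must factor through $Y_i$.

**Error laws.** Let $\omega(\delta)=\sup_xG([x,x+\delta])$ be Lévy's concentration function. We use the following conditions.

- **(A1)** $|\hat G(l)|\asymp|l|^{-\rho}$ for $l\ne0$, with $\rho\ge0$.
- **(A2)** $\omega(\delta)\asymp\delta^d$ for $0<\delta\le1$, with $d\in[0,1]$.
- **(A3$_t$)** $\|G*v\|_1\lesssim K^{-t}\|v\|_1$ for all $K>0$ and all trigonometric polynomials $v$ without frequencies in $[-K,K]$.

By Jackson's theorem, (A3$_t$) holds if $G$ has a density in $B^t_{1\infty}$. Appendix A shows that (A1) and (A2) imply
$$\rho\wedge1\le d\le2\rho,\qquad\text{and } d<1 \text{ if }\rho\le 1/2. \tag{1.1}$$

We call $G$ *regular* if (A1), (A2) and (A3$_\rho$) hold with $d=\rho\wedge1$ and, when $\rho=1$, its density has bounded variation. Examples are the point mass ($\rho=0$), the wrapped Gamma laws of shape $\rho$, and the wrapped Laplace laws ($\rho=2$).

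**Minimax framework over Besov ellipsoids.** Let $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, be the periodised Meyer wavelets. With the constant $1$ they form an orthonormal basis, and $\psi_{jk}$ has spectrum in $\Lambda_j=\{l:2^j/3\le|l|\le2^{j+2}/3\}$. We use the standard inequalities, valid for $1\le r\le\infty$,
$$\Big\|\sum_kc_k\psi_{jk}\Big\|_r\asymp2^{j(1/2-1/r)}\|c\|_r,\qquad 2^{j(1/2-1/r)}\|(\langle v,\psi_{jk}\rangle)_k\|_r\lesssim\|v\|_r. \tag{1.2}$$

Throughout, $1\le p,q\le\infty$, $s>1/p$, $L>0$ and $1\le r<\infty$. Let $\mathcal D$ be the set of densities $f=1+\sum\beta_{jk}\psi_{jk}$ with $\|(2^{j(s+1/2-1/p)}\|\beta_{j\cdot}\|_p)_j\|_q\le L$. We study
$$\mathcal R_{n,\alpha}=\inf_{Q,\tilde f}\ \sup_{f\in\mathcal D}\ \mathbb E\|\tilde f-f\|_r^r ,$$
where $Q$ ranges over the mechanisms of Definition 1.1.

Up to logarithms, the rate in a wavelet-type inverse problem of difficulty $\gamma$ is $n^{-r\theta(\gamma)}$ [JKPR, KPPW], where
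$$\theta(\gamma)=\min\Big\{\frac{s}{2s+2\gamma+1},\ \frac{s-1/p+1/r}{2(s-1/p)+2\gamma+1}\Big\}.$$
The first term is the smaller one in the dense zone $s>(\gamma+\frac12)(\frac rp-1)$, which contains all $p\ge r$.

**Related work.** Locally private density estimation goes back to [DJW] and, for Besov ellipsoids, [BDKS]. Recent work determines logarithmic factors for adaptation [CCV] and for weak losses [LCH]. In these papers the holder knows $X_i$, which is our case $\rho=d=0$. In [DJW] and [Far], deconvolution serves to remove the privacy noise itself.

The privacy notion is not new. It is an instance of Pufferfish privacy [KM], and it is close to profile-based privacy [GC] and distribution privacy [KaM] for the translates of $G$. Sei and Ohsuga [SO] proposed counting sensor error towards the privacy of the true value. I know of no minimax theory for density estimation under this constraint.

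Our lower bounds go through the trace of the Fisher information, as in [BCÖ], and use the positivity of the Fejér kernel in the manner of Cassels and Montgomery [Mon]. Hiding a value among decoys is the idea behind subset selection [YB] and the dummy reports of [KaM].

**Main results.** Put
$$\gamma_*=\rho+\frac{1-d}2 .$$
Let $\mathcal P$ consist of the following pairs (effective sample size, difficulty):
$$(n\alpha^2,\tfrac12)\ \text{ always},\qquad(n\alpha^{1/\rho},\rho)\ \text{ if }\rho>\tfrac12,\qquad(n\alpha,\gamma_*)\ \text{ if }d<1 .$$
Define $\Phi_{n,\alpha}=\max_{(m,\gamma)\in\mathcal P}m^{-r\theta(\gamma)}$. The lower bound needs the hypothesis

**(H)** $\alpha\ge\alpha_0$ for a fixed $\alpha_0>0$, *or* $d=1$, *or* (A3$_{2\rho-d}$) holds.

Every regular law satisfies (H) for all $\alpha$.

**Theorem 1.2.** *Assume (A1), (A2) and (H). For $0<\alpha\le1$ and $n\alpha^2\ge2$,*
$$\Phi_{n,\alpha}\lesssim\mathcal R_{n,\alpha}\lesssim(\log n)^{3r}\,\Phi_{n,\alpha}.$$
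*The upper bound is attained by a non-interactive procedure that does not depend on $s,p,q,L$. If $G$ is regular and $p\ge r$, then $\mathcal R_{n,\alpha}\asymp\Phi_{n,\alpha}$.*

The theorem combines Proposition 2.2 with Theorems 4.1 and 5.1.

For fixed $\alpha$, (1.1) gives $\Phi_{n,\alpha}\asymp n^{-r\theta(\gamma_*)}$. So **privacy adds $(1-d)/2$ to the difficulty**, and the elbow lies at $s=(\gamma_*+\frac12)(\frac rp-1)$. The value $1/2$ in [BDKS] is the extreme case of a point mass. At the other extreme, bounded error densities make privacy free (Corollary 4.2).

The table gives exact orders for $r=2\le p$. Its last column is justified in Section 6.

| Error | No privacy | $X_i$ protected | $Y_i$ protected |
|---|---|---|---|
| Gamma$(1/2)$ | $n^{-\frac{2s}{2s+2}}$ | $(n\alpha)^{-\frac{2s}{2s+5/2}}\vee(n\alpha^2)^{-\frac{2s}{2s+2}}$ | $(n\alpha^2)^{-\frac{2s}{2s+3}}$ |
| Exponential | $n^{-\frac{2s}{2s+3}}$ | $(n\alpha)^{-\frac{2s}{2s+3}}\vee(n\alpha^2)^{-\frac{2s}{2s+2}}$ | $(n\alpha^2)^{-\frac{2s}{2s+4}}$ |
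| Laplace | $n^{-\frac{2s}{2s+5}}$ | $(n\sqrt\alpha)^{-\frac{2s}{2s+5}}\vee(n\alpha^2)^{-\frac{2s}{2s+2}}$ | $(n\alpha^2)^{-\frac{2s}{2s+6}}$ |

**Notational conventions.** Implicit constants may depend on $G,s,p,r,L,\alpha_0$. They do not depend on $n$, $j$ or $\alpha$, unless $\alpha$ is said to be fixed. We write $e_l(x)=e^{2\pi ilx}$ and $\hat v(l)=\int ve_{-l}$. For a power of two $K$, the Fejér kernel $F_K\ge0$ has coefficients $(1-|l|/K)_+$, so that $F_K\equiv1$ if $K\le1$. At level $j$ we put $N=2^j$ and
$$I_j=\min_{(m,\gamma)\in\mathcal P}\frac mn\,N^{-2\gamma}.$$
By (1.1), every pair in $\mathcal P$ satisfies $n\alpha^2\le m\le n$ and $\gamma\ge1/2$.

## 2. Lower bounds

We show that one release carries, on average, information at most of order $I_j$ about a coefficient of level $j$.

Fix a holder and a history, and drop both from the notation. Let $P_0=\int\bar Q(\cdot\mid x)\,dx$. Let $S_k$ be the $P_0$-density of the signed measure $\int\bar Q(\cdot\mid x)\psi_{jk}(x)\,dx$, and put
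$$T_j=\sum_k\int S_k^2\,dP_0 .$$

**Lemma 2.1.** *Under (A1), every latent $\alpha$-private kernel with $\alpha\le1$ satisfies:*

- *(a) $T_j\lesssim\alpha^2$;*
- *(b) $T_j\lesssim\alpha^{1/\rho}N^{1-2\rho}$ if $\rho>1/2$;*
- *(c) $T_j\lesssim N^{-2\rho}/\omega(1/N)$;*
- *(d) $T_j\lesssim\alpha N^{-t}$ if (A3$_t$) holds.*

*In particular, $T_j\lesssim NI_j$ under (A1), (A2) and (H).*

Parts (b) and (c) both use that the posterior density of $Y$ is non-negative. If it has much energy at high frequencies, it must have narrow peaks. These peaks remain visible after convolution with $G$, which privacy forbids.

**Proposition 2.2.** *Under the assumptions of Theorem 1.2, $\mathcal R_{n,\alpha}\gtrsim\Phi_{n,\alpha}$.*

Both proofs are in Appendix A.

## 3. Privacy mechanisms

Each holder is assigned one level $j$. Independently of the data, the holder draws a random probability density $H$ on $\mathbb T$, and then $V\sim H$. The release is
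$$Z=(H,W),\qquad W=Y+V. \tag{3.1}$$
Given $H$ and $X=x$, the density of $W$ is $(G*H)(\cdot-x)$. Hence (3.1) is latent $\alpha$-private whenever $\|G*H-1\|_\infty\le\alpha/4$, because $(1+\alpha/4)/(1-\alpha/4)\le e^\alpha$.

Our $H$ has $M$ narrow bumps, so that $Y$ is hidden among $M$ candidates. The measurement error fills the gaps between them. Put
$$\kappa_j=N^{2\rho}I_j=\min\big\{\alpha^2N^{2\rho-1},\ \ \alpha^{1/\rho}\ [\text{if }\rho>\tfrac12],\ \ \alpha N^{d-1}\ [\text{if }d<1]\big\}.$$
By (1.1), $\kappa_j\le1$. Let $\lambda_j=1$ if $G$ is regular, and $\lambda_j=j+1$ otherwise.

**Proposition 3.1.** *Under (A1) and (A2), for each $j$ there is a random trigonometric polynomial $H$ which is a probability density and satisfies:*

- *(i) $\|G*H-1\|_\infty\le\alpha/4$ almost surely;*
- *(ii) $\mu_l:=\mathbb E|\hat H(l)|^2\gtrsim\kappa_j/\lambda_j^2$ for $l\in\Lambda_j$;*
- *(iii) $\sum_{l\in\Lambda_j}|\hat H(l)|^2\lesssim N\kappa_j/\lambda_j^2$ almost surely.*

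*Proof.* **Construction.** Let $M$ be the minimum of $N$ and the least power of two that is at least $1/\kappa_j$. Then $M\kappa_j\le2$. Put $\tau=c\sqrt{M\kappa_j}/\lambda_j$, with $c$ small.

The kernel $V_K=2F_{2K}-F_K$ has coefficients in $[0,1]$, equal to $1$ for $|l|\le K$ and to $0$ for $|l|\ge2K$. Define
$$\chi=F_{4N}-F_{4N}*V_{M/8}.$$
Then $\|\chi\|_1\le4$ and $0\le\hat\chi\le1$. Moreover $\hat\chi(l)=0$ for $|l|\le M/8$, and $\hat\chi\ge2/3$ on $\Lambda_j$.

Let $U_1,\dots,U_M$ be independent, with $U_a$ uniform on $[\frac{a-1}M,\frac aM)$, and set
$$H=1+\frac\tau M\sum_{a=1}^M\chi(\cdot-U_a). \tag{3.2}$$
If $G$ is not regular, we condition the $U_a$ on an event $\Omega$ defined below.

There is one point in each cell, so every smooth $v$ satisfies
$$\sum_a|v(x-U_a)|\le M\|v\|_1+\|v'\|_1. \tag{3.3}$$
We have $\chi\ge-2P$, where $P=F_{4N}*F_{M/4}$ is a density of degree at most $M/4$. Bernstein's inequality for polynomials gives $\|P'\|_1\le\pi M/2$. By (3.3), $H\ge1-6\tau\ge0$. Also $\int H=1$.

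**Proof of (iii).** We have $\|H-1\|_1\le4\tau$, and (3.3) gives $\|H-1\|_\infty\lesssim\tau N/M$. Thus $\|H-1\|_2^2\lesssim N\tau^2/M=c^2N\kappa_j/\lambda_j^2$.

**Proof of (i).** Write $G*H-1=\tau\xi$, with $\xi=M^{-1}\sum_aw(\cdot-U_a)$ and $w=G*\chi$. Put
$$B=\max\big\{N^{1/2-\rho}M^{-1/2},\ \ M^{-\rho}\ [\text{if }\rho>\tfrac12],\ \ N^{1-d}/M\ [\text{if }d<1]\big\}.$$
If $\kappa_j\ge1/N$, then $M\ge1/\kappa_j$, and each term is at most $\alpha$ by the definition of $\kappa_j$. If $\kappa_j<1/N$, then $M=N$ and $B=N^{-\rho}$ by (1.1), while $\sqrt{N\kappa_j}\le\alpha N^\rho$. In both cases $\sqrt{M\kappa_j}\,B\le\sqrt2\,\alpha$. It therefore suffices to prove
$$\|\xi\|_\infty\lesssim\lambda_jB. \tag{3.4}$$

*Regular $G$.* Condition (A3$_\rho$) gives $\|w\|_1\lesssim M^{-\rho}$. Decompose
$$\chi=\sum_KF_{4N}*(V_{2K}-V_K),$$
where $K$ runs over the powers of two from $M/8$ to $2N$. Each term has $\mathbb L^1$-norm at most $6$ and spectrum in $K<|l|\le4K$. Hence $\|w'\|_1\lesssim\sum_KK^{1-\rho}$. This sum is of order at most $N^{1-\rho}$ if $\rho<1$, and $M^{1-\rho}$ if $\rho>1$. If $\rho=1$, bounded variation gives $\|w'\|_1\lesssim1$ directly. Now (3.3) yields (3.4) for every value of $(U_a)$.

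*General $G$.* For each $x$, the variable $\xi(x)$ is a sum of independent terms bounded by $\|w\|_\infty/M$. Its mean is $\int w=0$, and its variance is at most $\|w\|_2^2/M$.

By (A1), $\|w\|_2^2\lesssim M^{1-2\rho}$ if $\rho>1/2$, and $\|w\|_2^2\lesssim\lambda_jN^{1-2\rho}$ otherwise. So $\|w\|_2/\sqrt M\lesssim\sqrt{\lambda_j}\,B$.

By (A2), $\|w\|_\infty\le4\|F_{4N}*G\|_\infty\lesssim N^{1-d}$; see (A.1). This gives $\|w\|_\infty/M\lesssim B$ if $d<1$, and also if $d=1$ and $\rho\le1$. If $\rho>1$, the same conclusion follows from $\|w\|_\infty\le\sum|\hat w(l)|\lesssim M^{1-\rho}$.

As $\xi$ has degree at most $4N$, its supremum is at most twice its maximum over $32N$ equispaced points. Bernstein's deviation inequality and a union bound show that the event $\Omega=\{\|\xi\|_\infty\le C\lambda_jB\}$ has probability at least $1-1/(10N)$, for a suitable $C$. Conditioning on $\Omega$ gives (3.4).

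**Proof of (ii).** For $l\in\Lambda_j$ we have $|l|\ge M/3$. Before conditioning,
$$\mathbb E\Big|\sum_ae_{-l}(U_a)\Big|^2\ge M\Big(1-\frac{\sin^2(\pi l/M)}{(\pi l/M)^2}\Big)\ge0.3\,M .$$
Conditioning lowers this expectation by at most $M^2/(10N)\le0.1\,M$. Hence $\mu_l\gtrsim\tau^2/M$. ∎

## 4. Upper bound for linear wavelet estimators

From one release at level $j$, form the real variables
$$\zeta_{jk}=\sum_{l\in\Lambda_j}\overline{\hat\psi_{jk}(l)}\ \frac{\overline{\hat H(l)}\,e_{-l}(W)}{\hat G(l)\,\mu_l}.$$
Since $\mathbb E[e_{-l}(W)\mid H]=\hat f(l)\hat G(l)\hat H(l)$, we have $\mathbb E\zeta_{jk}=\beta_{jk}$.

Put $\sigma_j=\lambda_j/\sqrt{I_j}$. Given $H$, the density of $W$ is at most $5/4$. So Parseval's identity and (ii) give the first bound below, and Cauchy–Schwarz with (ii) and (iii) gives the second:
$$\mathbb E\zeta_{jk}^2\lesssim\sigma_j^2,\qquad|\zeta_{jk}|\lesssim\sigma_j\sqrt N. \tag{4.1}$$

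Let $\hat\beta_{jk}$ be the average of $\zeta_{jk}$ over the $n_j$ holders assigned to level $j$. If $n_j\gtrsim2^j$, Rosenthal's inequality (Jensen's for $u<2$) and (4.1) give, for each fixed $u\ge1$,
$$\mathbb E|\hat\beta_{jk}-\beta_{jk}|^u\lesssim(\sigma_j^2/n_j)^{u/2}. \tag{4.2}$$

Let $J$ be the largest integer $j\ge0$ with $nI_j\ge2^{j(2s+1)}$. Take $n_j=\lfloor n2^{j-J-1}\rfloor$ for $j\le J$, and
$$\hat f_{\rm lin}=1+\sum_{j\le J}\sum_k\hat\beta_{jk}\psi_{jk}.$$

**Theorem 4.1.** *Let $G$ be regular, $p\ge r$, $\alpha\le1$ and $n\alpha^2\ge2$. Then $\sup_{\mathcal D}\mathbb E\|\hat f_{\rm lin}-f\|_r^r\lesssim\Phi_{n,\alpha}$.*

The same argument identifies exactly when the classical deconvolution rate survives. Condition (A2) is not needed here.

**Corollary 4.2.** *Assume (A1) and $p\ge r$, and fix $\alpha\in(0,1]$. If $G$ has a bounded density, then $\mathcal R_{n,\alpha}\lesssim n^{-rs/(2s+2\rho+1)}$. Otherwise $n^{rs/(2s+2\rho+1)}\,\mathcal R_{n,\alpha}\to\infty$.*

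Both proofs are in Appendix B.

## 5. Upper bound for the non-linear adaptive estimator

Now let $2^J\le\sqrt n<2^{J+1}$, and assign $n_j=\lfloor n/(J+1)\rfloor$ holders to each level $j\le J$. Define
$$\tilde f=1+\sum_{j\le J}\sum_k\tilde\beta_{jk}\psi_{jk},\qquad\tilde\beta_{jk}=\hat\beta_{jk}\,\mathbf 1\{|\hat\beta_{jk}|\ge t_j\},\qquad t_j=\frac{C_0(\log n)^2}{\sqrt{nI_j}} .$$

**Theorem 5.1.** *Assume (A1), (A2), $\alpha\le1$ and $n\alpha^2\ge2$. If $C_0=C_0(G,r)$ is large enough, then for all $p,q,L$ and $s>1/p$,*
$$\sup_{\mathcal D}\mathbb E\|\tilde f-f\|_r^r\lesssim(\log n)^{3r}\,\Phi_{n,\alpha}.$$

The proof is in Appendix C.

## 6. Discussion

**Singular values do not determine the private rate.** The singular values of convolution by $G$ fix $\rho$, but they leave $d$ free.

**Proposition 6.1.** *For $1/2<\rho<1$ and each $d\in[\rho,1]$, some law satisfies (A1) and (A2). So, for fixed $\alpha$, errors of the same difficulty $\rho$ realise every private difficulty in $[\rho,(1+\rho)/2]$.*

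*Proof.* Let $P_j=\sum_{0\le l<2^j}\pm e_l$ be the Rudin–Shapiro polynomials, which satisfy $\|P_j\|_\infty\le2^{(j+1)/2}$. For small $c$,
$$g_0=1+c\sum_{j\ge0}2^{-j\rho}\,\mathrm{Re}(e_{2^j}P_j)$$
is a bounded density satisfying (A1). Mix it with a wrapped Gamma law of shape $d$, whose Fourier coefficients are $O(|l|^{-\rho})$. If the Gamma component has a small enough positive weight, (A1) persists and (A2) holds with exponent $d$. ∎

**Protecting the measurement.** Suppose instead that the kernels $Q_i$ themselves must be $\alpha$-private. The function $h$ in Appendix A then satisfies $\|h-1\|_\infty\le2\alpha$, so $T_j\lesssim\alpha^2N^{-2\rho}$. Conversely, (3.2) with $M=N$, $\tau=c\alpha$ and no conditioning satisfies $\|H-1\|_\infty\le\alpha/4$. Our proofs then apply with $\lambda_j=1$ and $\mathcal P=\{(n\alpha^2,\rho+\frac12)\}$. Under this stronger requirement the difficulties do add.

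**The real line.** For the errors in the table, the rates are the same without wrapping.

**Proposition 6.2.** *Let $X_i\in[0,1)$, and let $\varepsilon_i$ be real-valued with a Laplace law or a Gamma law of shape $\rho\le1$. Suppose that the holders see $Y_i\in\mathbb R$ and that privacy is required only for $x,x'\in[0,1)$. Then the conclusions of Theorem 1.2 hold.*

The proof is in Appendix D.

**Limitations.** The guarantee relies on the error law, although it survives additional independent error. We have not determined the logarithmic factors outside the regular case with $p\ge r$, and $\alpha>1$ is not treated. If $d<1$, $\alpha\to0$ and (A3$_{2\rho-d}$) fails, the upper bound still holds. Our lower bound then has $(n,\gamma_*)$ in place of $(n\alpha,\gamma_*)$.

## Appendix A. Proofs for Section 2

**Proof of (1.1).** For $K\ge1$, we have $F_K\gtrsim K$ on $|x|\le1/(2K)$, and $F_K(x)\lesssim K/(1+K^2x^2)$ on $|x|\le1/2$. So every probability measure $\nu$ satisfies
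$$\sum_l\Big(1-\frac{|l|}K\Big)_+|\hat\nu(l)|^2\le\|F_K*\nu\|_\infty\asymp K\sup_{|I|=1/K}\nu(I), \tag{A.1}$$
where $I$ ranges over arcs. Take $\nu=G$. Then (A.1) gives $\sum_{1\le l\le K/2}l^{-2\rho}\lesssim K^{1-d}$. Also $K^{1-d}\lesssim\|F_K*G\|_\infty\lesssim\sum_{1\le l\le K}l^{-\rho}$. Letting $K\to\infty$ proves (1.1). ∎

**Proof of Lemma 2.1.** For an event $A$ with $P_0(A)>0$, put
$$h(y)=\frac{Q(A\mid y)}{P_0(A)},\qquad u_A(x)=\frac{\bar Q(A\mid x)}{P_0(A)}=\int h(x+t)\,G(dt).$$
Both are probability densities, and $|\hat u_A|=|\hat h||\hat G|$. Privacy gives $\|u_A-1\|_\infty\le e^\alpha-1\le2\alpha$.

The mean of $S_k$ over $A$ is $\langle u_A,\psi_{jk}\rangle$. Therefore $T_j$ is the supremum, over finite partitions, of
$$\sum_AP_0(A)\sum_k\langle u_A,\psi_{jk}\rangle^2. \tag{A.2}$$
By Bessel's inequality, the inner sum is at most $\sum_{l\in\Lambda_j}|\hat u_A(l)|^2\le4\alpha^2$. This proves (a).

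By (A1), the inner sum is also $\lesssim N^{-2\rho}\mathcal E(4N)$, where
$$\mathcal E(K)=\sum_l\Big(1-\frac{|l|}K\Big)_+|\hat h(l)|^2=\iint F_K(y-y')h(y)h(y')\,dy\,dy' .$$

(b) For $K\ge1$ we have $F_K(x)/K=(\sin\pi Kx)^2/(K\sin\pi x)^2$, and hence $F_{2K}/(2K)\le F_K/K$. Since $h\ge0$, the ratio $\mathcal E(K)/K$ is non-increasing along powers of two. Moreover
$$\mathcal E(K)\le1+CK^{2\rho}\|u_A-1\|_2^2\le1+4CK^{2\rho}\alpha^2 .$$
Choose $K\in(\alpha^{-1/\rho}/2,\alpha^{-1/\rho}]$. If $K\le4N$, then $\mathcal E(4N)\le4N\mathcal E(K)/K\lesssim N\alpha^{1/\rho}$, as required. If $K>4N$, then $\alpha N^\rho<1$. As $\rho>1/2$, this implies $\alpha^2\le\alpha^{1/\rho}N^{1-2\rho}$, and (a) suffices.

(c) For arcs $I,I'$ of length $1/N$, Fubini's theorem gives
$$G(I')\int_Ih\le\int_{I-I'}u_A\le\frac6N .$$
Hence $\int_Ih\le6/(N\omega(1/N))$. By (A.1), $\mathcal E(4N)\lesssim1/\omega(1/N)$.

(d) On the one hand,
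$$|\langle u_A,\psi_{jk}\rangle|=|\langle u_A-1,\psi_{jk}\rangle|\le2\alpha\|\psi_{jk}\|_1\lesssim\alpha N^{-1/2}.$$
On the other hand,
$$\sum_AP_0(A)|\langle u_A,\psi_{jk}\rangle|=\sum_A\Big|\int Q(A\mid y)(G*\psi_{jk})(y)\,dy\Big|\le\|G*\psi_{jk}\|_1\lesssim N^{-t-1/2}. \tag{A.3}$$
Multiply the two bounds and sum over $k$.

For the last assertion, (a) and (b) account for the first two pairs in $\mathcal P$. The third pair is present only if $d<1$, and it requires $T_j\lesssim\alpha N^{d-2\rho}$. This follows from (c) if $\alpha\ge\alpha_0$, and from (d) under (A3$_{2\rho-d}$). ∎

**Proof of Proposition 2.2.** Fix $(m,\gamma)\in\mathcal P$. For every holder and history, Lemma 2.1 gives $nT_j\lesssim mN^{1-2\gamma}$. Below, $c$ is a small constant and $\mathbb P$ denotes a law of $(Z_1,\dots,Z_n)$.

*Dense alternative.* Let $N$ be the least power of two above $4m^{1/(2s+2\gamma+1)}$, and let $b=cN^{-s-1/2}$. For $\eta\in\{\pm1\}^N$ put
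$$f_\eta=1+b\sum_k\eta_k\psi_{jk}.$$
By (1.2), $f_\eta\ge1/2$ and $f_\eta\in\mathcal D$. Given the history, $Z_i$ has $P_0$-density $1+b\sum_k\eta_kS_k\ge1/2$.

Let $\eta^{(k)}$ be $\eta$ with its $k$-th sign flipped. The conditional Kullback divergence between $\eta$ and $\eta^{(k)}$ is at most the $\chi^2$-divergence, hence at most $8b^2\int S_k^2\,dP_0$. In the chain rule, the histories are integrated under $\mathbb P_\eta$ for every $k$. We may therefore sum over $k$ first, which gives
$$\frac1N\sum_k\mathrm{KL}(\mathbb P_\eta,\mathbb P_{\eta^{(k)}})\lesssim b^2mN^{-2\gamma}\le c^2 .$$
By Pinsker's and Jensen's inequalities, the total variation distance, averaged over $k$ and $\eta$, is at most $1/2$. Assouad's argument then shows that any estimator of $\eta$ makes at least $N/4$ sign errors on average. By (1.2),
$$\mathcal R_{n,\alpha}\gtrsim N^{r/2-1}b^rN\asymp N^{-rs}\asymp m^{-rs/(2s+2\gamma+1)} .$$

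*Sparse alternative.* Let $N$ be the least power of two above $4m^{1/(2(s-1/p)+2\gamma+1)}$. Put $b=cN^{-(s+1/2-1/p)}$ and $f_k=1+b\psi_{jk}$. Since $s>1/p$, we have $f_k\ge1/2$ and $f_k\in\mathcal D$.

Let $\mathbb P_{\rm u}$ correspond to the uniform density. As above, $N^{-1}\sum_k\mathrm{KL}(\mathbb P_{\rm u},\mathbb P_k)\lesssim b^2mN^{-2\gamma}\le c^2$. So some $k$ has $\mathrm{KL}(\mathbb P_{\rm u},\mathbb P_k)\le1/2$, and Le Cam's two-point bound gives
$$\mathcal R_{n,\alpha}\gtrsim\|b\psi_{jk}\|_r^r\asymp N^{-r(s-1/p+1/r)}.$$
The two bounds together give $\mathcal R_{n,\alpha}\gtrsim m^{-r\theta(\gamma)}$. ∎

## Appendix B. Proofs for Section 4

**Proof of Theorem 4.1.** The integer $J$ exists because $nI_0\ge n\alpha^2\ge2$. Since $I_J\le2^{-J}$, we have $n\ge2\vee2^{J(2s+2)}\ge2^{J+1}$. Hence $n_j\ge2^j$ and $n_j\asymp n2^{j-J}$.

All difficulties in $\mathcal P$ are at least $1/2$, so $I_j\ge2^{J-j}I_J$ for $j\le J$. By (1.2) and (4.2) with $\lambda_j=1$,
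$$\Big(\mathbb E\Big\|\sum_k(\hat\beta_{jk}-\beta_{jk})\psi_{jk}\Big\|_r^r\Big)^{1/r}\lesssim\Big(\frac{2^j}{n_jI_j}\Big)^{1/2}\lesssim\Big(\frac{2^j}{nI_J}\Big)^{1/2}\le2^{(j-J)/2}\,2^{-Js}.$$
These terms sum to $O(2^{-Js})$. Since $p\ge r$, the omitted levels also contribute $O(2^{-Js})$ in $\mathbb L^r$-norm.

By maximality of $J$, some $(m,\gamma)\in\mathcal P$ satisfies $m<2^{(J+1)(2s+2\gamma+1)}$. Thus $2^{-Jrs}\lesssim\Phi_{n,\alpha}$. ∎

**Proof of Corollary 4.2.** Suppose that $G$ has a bounded density $g$. Then $\rho>1/2$ by Parseval's identity. Take
$$H=1+\tau(F_{4N}-1),\qquad\tau=\frac{\alpha}{4\|g\|_\infty}.$$
This satisfies (i)–(iii) of Proposition 3.1 with $\kappa_j=\lambda_j=1$ and constants depending on $\alpha$. The preceding proof applies with $\mathcal P=\{(n,\rho)\}$.

Suppose that $G$ has no bounded density. Then $N\omega(1/N)$ is unbounded. It is also non-decreasing in $j$, because $\omega(2\delta)\le2\omega(\delta)$, so it tends to infinity.

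Fix $a>1$. By Lemma 2.1(c), $nT_j\le(n/a)N^{1-2\rho}$ for all large $j$. The dense alternative with $(m,\gamma)=(n/a,\rho)$ gives $\mathcal R_{n,\alpha}\ge c(n/a)^{-rs/(2s+2\rho+1)}$ for large $n$, where $c$ does not depend on $a$. Let $a\to\infty$. ∎

## Appendix C. Proof of Theorem 5.1

We have $\sigma_j\sqrt{(\log n)/n_j}\lesssim t_j/C_0$ and $N\log n\lesssim n_j$. By (4.1) and Bernstein's deviation inequality, for any prescribed $a>0$ we can choose $C_0$ such that
$$\mathbb P(|\hat\beta_{jk}-\beta_{jk}|>t_j/2)\le2n^{-a}.$$

Off this event, $|\tilde\beta_{jk}-\beta_{jk}|\le\frac32(|\beta_{jk}|\wedge t_j)$. On it, we use $|\tilde\beta_{jk}-\beta_{jk}|\le|\hat\beta_{jk}-\beta_{jk}|+t_j$, Cauchy–Schwarz and (4.2) with $u=2r$. By (1.2),
$$\mathbb E\Big\|\sum_k(\tilde\beta_{jk}-\beta_{jk})\psi_{jk}\Big\|_r^r\lesssim N^{r/2-1}\sum_k(|\beta_{jk}|\wedge t_j)^r+N^{r/2}t_j^rn^{-a/2}. \tag{C.1}$$
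For $a$ large in terms of $G$ and $r$, the last term is $\lesssim n^{-r/2}\le\Phi_{n,\alpha}$.

Choose $(m,\gamma)\in\mathcal P$ attaining the minimum in $I_j$. Put $x_k=\sqrt N|\beta_{jk}|$ and $y=N^{\gamma+1/2}/\sqrt m$. The first term in (C.1) is $\lesssim(\log n)^{2r}\Delta$, where
$$\Delta=\frac1N\sum_k(x_k\wedge y)^r .$$
The Besov constraint reads $(N^{-1}\sum_kx_k^p)^{1/p}\le LN^{-s}$. Set
$$N_1=m^{1/(2s+2\gamma+1)},\qquad N_2=m^{1/(2(s-1/p)+2\gamma+1)},\qquad s'=s-(1/p-1/r)_+ .$$

If $p\ge r$, then $\Delta\lesssim(y\wedge N^{-s})^r\le N_1^{-rs}$.

If $p<r$, then
$$\Delta\lesssim\min\{y^r,\ y^{r-p}N^{-sp},\ N^{-rs'}\}.$$
For $N\le N_1$, the first entry is at most $N_1^{-rs}$. For $N\ge N_2$, the third is at most $N_2^{-rs'}$. The second entry is a constant times a power of $N$. It equals $N_1^{-rs}$ at $N_1$ and $N_2^{-rs'}$ at $N_2$, so in between it is at most the larger of these values.

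In all cases $\Delta\lesssim m^{-r\theta(\gamma)}\le\Phi_{n,\alpha}$. Minkowski's inequality over the $J+1\lesssim\log n$ levels gives the bound $(\log n)^{3r}\Phi_{n,\alpha}$.

Finally, the levels $j>J$ contribute $\lesssim2^{-Jrs'}\lesssim n^{-rs'/2}$. This is at most $\Phi_{n,\alpha}$, because $\theta(\gamma)\le s'/2$ for $\gamma\ge1/2$. ∎

## Appendix D. Proof of Proposition 6.2

For the upper bounds, reduce $Y_i$ modulo $1$. The wrapped error law is regular.

For the lower bound, use only the indices $N/4\le k<3N/4$, both in $T_j$ and in the alternatives of Appendix A. This changes only constants. It remains to show that $T_j\lesssim NI_j$. Formula (A.2) and part (a) of Lemma 2.1 are unchanged.

For these $k$, the function $\psi_{jk}\mathbf 1_{[0,1)}$ differs in $\mathbb L^1(\mathbb R)$ from the non-periodised Meyer wavelet by $O(N^{-a})$, for every $a$. The error density lies in $B^\rho_{1\infty}(\mathbb R)$. Hence (A.3) holds with $t=\rho$, and so does part (d).

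For Gamma errors this gives $T_j\lesssim\alpha^2\wedge\alpha N^{-\rho}$. That suffices, because for $1/2<\rho\le1$ the remaining quantity $\alpha^{1/\rho}N^{1-2\rho}$ is a weighted geometric mean of these two.

For Laplace errors of scale $b$, we have $u_A-b^2u_A''=h\ge0$. Hence $u_A''\le3/b^2$ almost everywhere on $[0,1]$. As in Glaeser's inequality, Taylor's formula with steps $\pm\sqrt\alpha/8$ and the bound $|u_A-1|\le2\alpha$ give $|u_A'|\lesssim\sqrt\alpha$ on $[1/8,7/8]$. It follows that
$$|u_A(x)-u_A(k/N)|\lesssim\sqrt\alpha\,|x-k/N|\qquad\text{for all }x\in[0,1).$$
Since $\psi_{jk}$ has mean zero and decays rapidly away from $k/N$, we get $|\langle u_A,\psi_{jk}\rangle|\lesssim\sqrt\alpha\,N^{-3/2}$. Multiplying by (A.3) with $t=2$ and summing over $k$ gives $T_j\lesssim\sqrt\alpha\,N^{-3}$. This is part (b) for $\rho=2$. ∎
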